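# Regularized gradient-projection methods with an arbitrary ratio of regularization to viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian and Huang approximated a common solution of an equilibrium problem and a constrained convex minimization problem by implicit and explicit schemes with a viscosity parameter $\alpha_n$ and a Tikhonov parameter $\lambda_n=o(\alpha_n)$. We determine what happens when these two null sequences are unrelated. Suppose that a common solution exists, the resolvent parameters are bounded away from zero, $\sum(\alpha_n+\lambda_n)=\infty$, and the combined perturbation is strongly monotone on average. We prove that, in any Hilbert space and without an error bound, the explicit iterates are relatively compact and asymptotic in norm to a projected dynamical system on the solution set. This gives a necessary and sufficient condition for convergence. When the condition fails, the cluster set can be homeomorphic to the Hilbert cube. This occurs even for nonincreasing parameters with $\lambda_n\le\eta\alpha_n$, where $\eta>0$ is arbitrarily small.

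**MSC:** 47H09; 47J25; 65J15; 34G25

**Keywords:** gradient-projection method; Tikhonov regularization; viscosity approximation; equilibrium; projected dynamical system; cluster set

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\operatorname{Proj}_C$ is the metric projection onto $C$. The following classes of operators will occur.

- $V$ is $l$-Lipschitzian if $\|Vx-Vy\|\le l\|x-y\|$, and nonexpansive if this holds with $l=1$.
- A bounded linear operator $A$ is strongly positive with coefficient $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$.
- $G$ is $\upsilon$-inverse strongly monotone ($\upsilon$-ism) if $\langle Gx-Gy,x-y\rangle\ge\upsilon\|Gx-Gy\|^2$.

For $\phi:C\times C\to\mathbb R$, write $\mathrm{EP}(\phi)=\{x\in C:\phi(x,y)\ge0\ \forall y\in C\}$. Let $U$ be the set of minimizers over $C$ of a convex function $f$ with a $1/L$-ism gradient. We look for a point of
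$$\Omega=U\cap\mathrm{EP}(\phi),$$
which is assumed to be nonempty.

In 2000, Moudafi [1] selected a fixed point of a nonexpansive mapping by means of a vanishing contractive term. Marino and Xu [2] added a strongly positive operator in 2006, and Takahashi and Takahashi [3] added an equilibrium step in 2007. In 2011, Xu [4] analyzed gradient projection as an averaged mapping, and Tian and Liu [5] then combined these ideas.

Tian and Huang [6] inserted a Tikhonov term into the gradient step. For $0<\gamma<2/L$ and $0\le\lambda<2/\gamma-L$, put
$$T_\lambda=I-\rho_\lambda\bigl[I-\operatorname{Proj}_C(I-\gamma\nabla f-\gamma\lambda I)\bigr],\qquad \rho_\lambda=\frac{4}{2+\gamma(L+\lambda)}.\tag{1.1}$$
With $Q_\beta$ denoting the resolvent of $\phi$, their implicit and explicit schemes are
$$u_n=Q_{\beta_n}x_n,\qquad x_n=\alpha_nrVu_n+(I-\alpha_nA)T_{\lambda_n}u_n,\tag{1.2}$$
$$u_n=Q_{\beta_n}x_n,\qquad x_{n+1}=\alpha_nrVu_n+(I-\alpha_nA)T_{\lambda_n}u_n.\tag{1.3}$$
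They assume $rl<\bar\gamma$, $\inf\beta_n>0$, $\alpha_n\to0$ and $\lambda_n=o(\alpha_n)$. For (1.3) they also assume that $\sum\alpha_n=\infty$ and that the three parameter sequences have bounded variation. Both schemes then converge strongly to the solution of the variational inequality for $A-rV$ on $\Omega$.

The schemes contain two selection mechanisms, and $\lambda_n=o(\alpha_n)$ removes the effect of one of them on the limit. What do the iterates do if the ratio $\lambda_n/\alpha_n$ is arbitrary?

To state the answer, let $\alpha_n,\lambda_n\to0$ and $\inf\beta_n>0$, and set
$$\varepsilon_n=\alpha_n+\lambda_n,\qquad s_n=\frac{\lambda_n}{\varepsilon_n},\qquad c=\frac{4\gamma}{2+\gamma L},$$
$$F_s=(1-s)(A-rV)+csI,\qquad \mu(s)=(1-s)(\bar\gamma-rl)+cs\qquad(0\le s\le1).\tag{1.4}$$
If $\mu(s)>0$, then $F_s$ is strongly monotone, and there is a unique $z(s)\in\Omega$ with
$$\langle F_sz(s),x-z(s)\rangle\ge0\quad\forall x\in\Omega.\tag{1.5}$$
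The limit in [6] is $z(0)$, and $z(1)$ is the point of $\Omega$ of minimum norm. When $rl<\bar\gamma$, the implicit scheme simply follows this curve: $\|x_n-z(s_n)\|\to0$ (Theorem 3.1).

The explicit scheme depends on the history of the ratio. Suppose that $\sum\varepsilon_n=\infty$. For $h>0$, let $m(n,h)$ be the first $m\ge n$ with $\varepsilon_n+\dots+\varepsilon_m\ge h$, and define
$$s_-=\inf_{h>0}\liminf_{n\to\infty}\frac1h\sum_{k=n}^{m(n,h)}\lambda_k,\qquad s_+=\sup_{h>0}\limsup_{n\to\infty}\frac1h\sum_{k=n}^{m(n,h)}\lambda_k.\tag{1.6}$$
Then $\liminf s_n\le s_-\le s_+\le\limsup s_n$. Assume $\mu(s_-)>0$, which is automatic if $rl<\bar\gamma$. We prove the following for (1.3).

- The iterates are relatively compact and asymptotic in norm to a projected dynamical system on $\Omega$ controlled by $\{s_n\}$ (Theorem 3.2).
- They converge if and only if $z(s_-)=z(s_+)$ (Theorem 3.3). This yields exact replacements for the hypotheses $\lambda_n=o(\alpha_n)$ and $rl<\bar\gamma$ (Corollary 3.4).
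- For ratios in a prescribed range, the possible cluster points form the smallest nonempty closed set invariant under two semigroups. A single pair of nonincreasing sequences realizes this whole set for all data (Theorem 3.5). For split feasibility problems the set can be a Hilbert cube (Theorems 4.1 and 4.2).

The closest earlier results concern hierarchical fixed point schemes with two vanishing parameters; see Cianciaruso *et al.* [7] and Marino and Xu [8]. There the ratio of the parameters is assumed to have a limit, and their variation is restricted. The case of a convergent ratio in our theorems is the analogue of those results. For a single parameter, Suzuki [9] showed that averagedness makes variation conditions unnecessary. Sulaver [10] recently studied a different competition, between the viscosity parameter and a vanishing resolvent parameter.

In finite dimensions, the idea that a fast fixed point iteration confines a slow one to a projected dynamical system comes from stochastic approximation [11, 12]. In infinite dimensions, bounded iterates need not be relatively compact, and small residuals need not imply proximity to $\Omega$. Even the unperturbed iteration can fail to converge in norm [4, 13]. Our main step is to prove compactness *in time* of the scalar functions $\langle h,x_n\rangle$, which allows passage to the limit against an oscillating ratio. We are not aware of an earlier convergence criterion, or description of cluster sets, for arbitrary ratios in this setting.

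The proof borrows Opial's device of subtracting squared distances [14], Bénilan's comparison with a strong solution [15], and the description of nonautonomous attractors by translates of the forcing [16]. The extra dissipation in Lemma 3.1 reflects the averagedness constant of Ogura and Yamada [17].

## 2 Preliminaries

This section collects the known facts used below. The bifunction $\phi$ is subject to the usual conditions:

(A1) $\phi(x,x)=0$;

(A2) $\phi(x,y)+\phi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\phi(tw+(1-t)x,y)\le\phi(x,y)$;

(A4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** [18, 19] *Assume* (A1)-(A4). *For $\beta>0$ and $x\in H$ there is exactly one $u=Q_\beta x\in C$ such that*
$$\phi(u,y)+\beta^{-1}\langle y-u,u-x\rangle\ge0\quad\forall y\in C.$$
*The mapping $Q_\beta$ is nonexpansive, $\mathrm{EP}(\phi)$ is closed and convex, and*
$$\|Q_\beta x-p\|^2\le\|x-p\|^2-\|x-Q_\beta x\|^2\quad\forall p\in\mathrm{EP}(\phi).$$
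*If $w\in C$ and $\phi(y,w)\le0$ for all $y\in C$, then $w\in\mathrm{EP}(\phi)$.*

**Lemma 2.2** [4, 6] *Let $f$ be convex with a $1/L$-ism gradient, let $0<\gamma<2/L$, and let $0\le\lambda<2/\gamma-L$. Then $T_\lambda$ and $\operatorname{Proj}_C(I-\gamma\nabla f)$ are nonexpansive on $C$, and the fixed point set of the latter is $U$.*

**Lemma 2.3** (Demiclosedness [14]) *If $T:C\to C$ is nonexpansive, $w_j\in C$ converges weakly to $w$, and $\|w_j-Tw_j\|\to0$, then $Tw=w$.*

The normal cone of a closed convex set $\Omega$ at $p\in\Omega$ is $N_\Omega(p)=\{v:\langle v,x-p\rangle\le0\ \forall x\in\Omega\}$.

**Lemma 2.4** [20, Chapter III] *Let $G:[t_0,\infty)\times\Omega\to H$ be Lipschitzian in the second variable, uniformly in the first, and let each $G(\cdot,y)$ be bounded and strongly measurable. For every $y_0\in\Omega$ there is a unique locally absolutely continuous $y:[t_0,\infty)\to\Omega$ with $y(t_0)=y_0$ and*
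$$v(t):=-\dot y(t)-G(t,y(t))\in N_\Omega(y(t))\quad\text{a.e.}$$

Here $t'\mapsto\langle v(t),y(t')\rangle$ is maximal at $t'=t$. Hence $\langle v,\dot y\rangle=0$ a.e., and
$$\|\dot y(t)\|^2+\|v(t)\|^2=\|G(t,y(t))\|^2\quad\text{a.e.}\tag{2.1}$$

Let $\Sigma[a,b]$ be the set of $\sigma\in L^\infty(\mathbb R)$ with $a\le\sigma\le b$ a.e., equipped with the weak\* topology. The next facts are standard.

**Lemma 2.5**

(i) *$\Sigma[a,b]$ is compact and metrizable. The $\{a,b\}$-valued functions that have finitely many jumps and equal $a$ outside a bounded interval are dense in it.*

(ii) *If $\sigma_j\to\sigma$ in $\Sigma[0,1]$ and $\{\psi_j\}$ is relatively compact in $L^1(-\tau,0)$, then $\int_{-\tau}^0(\sigma_j-\sigma)\psi_j\,dt\to0$.*

(iii) (Helly) *A uniformly bounded family of real functions on $[-\tau,0]$ with uniformly bounded total variation is relatively compact in $L^1(-\tau,0)$.*

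**Lemma 2.6** (Keller [21]) *Every infinite-dimensional compact convex subset of a Hilbert space is homeomorphic to the Hilbert cube $[0,1]^{\mathbb N}$.*

In $H$, the symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. The *cluster set* of a sequence is the set of its strong subsequential limits.

## 3 Main results

The following assumptions are in force throughout this section.

(H1) $\phi$ satisfies (A1)-(A4), $f$ is convex with a $1/L$-ism gradient on $C$, and $\Omega\ne\emptyset$.

(H2) $A:H\to H$ is bounded, linear and strongly positive with coefficient $\bar\gamma$; $V:C\to H$ is $l$-Lipschitzian; $r>0$; and $0<\gamma<2/L$.

(H3) $\inf\beta_n>0$, $\alpha_n\in(0,1)$, $\lambda_n\in[0,2/\gamma-L)$, $\alpha_n\to0$ and $\lambda_n\to0$.

The operators $F_s$ are Lipschitzian on $C$, uniformly in $s$. With $W=cI-A+rV$, we have
$$\langle F_sx-F_sy,x-y\rangle\ge\mu(s)\|x-y\|^2,\qquad F_s-F_{s'}=(s-s')W.\tag{3.1}$$
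The function $\mu$ is affine and $\mu(1)=c$. Thus, if $\mu(a)>0$, then $\mu\ge\mu_a:=\min\{\mu(a),c\}>0$ on $[a,1]$.

For $p\in\Omega$, the set
$$J(p)=\{s\in[0,1]:-F_sp\in N_\Omega(p)\}$$
is a closed interval, possibly empty. When $\mu(s)>0$, we have $s\in J(p)$ exactly when $p=z(s)$.

For $x\in H$ and $u=Q_{\beta_n}x$, define
$$S_nx=\alpha_nrVu+(I-\alpha_nA)T_{\lambda_n}u,\qquad R_n(x)=\|x-u\|^2+\|u-T_{\lambda_n}u\|^2.$$
The letter $M$ denotes constants whose value may change from line to line.

**Lemma 3.1** *Let $\nu=\gamma L(2-\gamma L)/16>0$.*

(i) *There is $M$ such that, for all $n$, $x\in H$ and $p\in\Omega$,*
$$\begin{aligned}\|S_nx-p\|^2\le{}&\bigl(1-2\mu(s_n)\varepsilon_n\bigr)\|x-p\|^2-2\varepsilon_n\langle F_{s_n}p,x-p\rangle\\&-\nu R_n(x)+M\varepsilon_n^2\bigl(1+\|x\|+\|p\|\bigr)^2.\end{aligned}\tag{3.2}$$

(ii) *If $n_j\to\infty$, $w_j\rightharpoonup w$ and $R_{n_j}(w_j)\to0$, then $w\in\Omega$.*

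*Proof* (i) We drop the index $n$ and write $\Gamma=1+\|x\|+\|p\|$. The constants in the $O$-terms are independent of $n$, $x$ and $p$. Put
$$g=u-\operatorname{Proj}_C(u-\gamma\nabla f(u)-\gamma\lambda u),\qquad d=\rho_\lambda g=u-T_\lambda u,\qquad \Delta=\nabla f(u)-\nabla f(p).$$
By Lemmas 2.1 and 2.2, the norms of $u$, $d$ and $F_0u$ are $O(\Gamma)$.

Since $p=\operatorname{Proj}_C(p-\gamma\nabla f(p))$, monotonicity of $N_C$ gives
$$\langle g-\gamma\Delta-\gamma\lambda u,\ u-p-g\rangle\ge0.$$
Moreover,
$$\langle\Delta,u-p-g\rangle\ge L^{-1}\|\Delta\|^2-\|\Delta\|\|g\|\ge-\tfrac L4\|g\|^2.$$
Consequently,
$$\langle g,u-p\rangle\ge(1-\gamma L/4)\|g\|^2+\gamma\lambda\langle u,u-p-g\rangle.$$
Multiply this by $2\rho_\lambda$ and note that
$$\frac{2(1-\gamma L/4)}{\rho_\lambda}\ge\frac{(4-\gamma L)(2+\gamma L)}8=1+2\nu,\qquad \gamma\rho_\lambda=c+O(\lambda).$$
Expanding $\|u-p-d\|^2$, we obtain
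$$\|T_\lambda u-p\|^2\le\|u-p\|^2-2\nu\|d\|^2-2c\lambda\langle u,u-p\rangle+O\bigl(\lambda\Gamma\|d\|+\lambda^2\Gamma^2\bigr).$$
Now $Sx=T_\lambda u-\alpha(F_0u-Ad)$ and $\alpha F_0+c\lambda I=\varepsilon F_s$. Therefore
$$\|Sx-p\|^2\le\|u-p\|^2-2\nu\|d\|^2-2\varepsilon\langle F_su,u-p\rangle+O\bigl(\varepsilon\Gamma\|d\|+\varepsilon^2\Gamma^2\bigr).$$
By (3.1),
$$\langle F_su,u-p\rangle\ge\mu(s)\|x-p\|^2+\langle F_sp,x-p\rangle-M\Gamma\|x-u\|.$$
Also, $\|u-p\|^2\le\|x-p\|^2-\|x-u\|^2$ and $2\nu\le1$. We thus get the first two terms on the right of (3.2), with a remainder of at most
$$-2\nu R(x)+M\varepsilon\Gamma R(x)^{1/2}+M\varepsilon^2\Gamma^2.$$
Young's inequality gives (3.2).

(ii) Let $u_j=Q_{\beta_{n_j}}w_j$. Then $u_j\rightharpoonup w$, so $w\in C$. Since $\rho_\lambda>1$,
$$\|u_j-\operatorname{Proj}_C(I-\gamma\nabla f)u_j\|\le R_{n_j}(w_j)^{1/2}+\gamma\lambda_{n_j}\|u_j\|\to0.$$
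Lemmas 2.2 and 2.3 give $w\in U$. By (A2), for each $y\in C$,
$$\phi(y,u_j)\le\beta_{n_j}^{-1}\langle y-u_j,u_j-w_j\rangle\to0.$$
Hence $\phi(y,w)\le0$ by (A4), and $w\in\mathrm{EP}(\phi)$ by Lemma 2.1. □

For a *control* $\sigma\in\Sigma[0,1]$, consider the projected dynamical system
$$\dot y(t)+F_{\sigma(t)}y(t)+N_\Omega(y(t))\ni0.\tag{3.3}$$
Lemma 2.4 applies to it. By (2.1), uniformly bounded solutions are uniformly Lipschitzian.

**Lemma 3.2** *Let $a\in[0,1]$, $\mu(a)>0$ and $\sigma\in\Sigma[a,1]$.*

(i) *System* (3.3) *has exactly one bounded solution $y_\sigma$ on $\mathbb R$, with a bound independent of $\sigma$. The point $Z(\sigma):=y_\sigma(0)$ depends only on $\sigma|_{(-\infty,0]}$. Moreover, $y_\sigma(t)=Z(\sigma(t+\cdot))$, and $Z(s)=z(s)$ for constant controls $s$.*

(ii) *Let $\sigma_j\to\sigma$ in $\Sigma[0,1]$ and $\tau_j\to\infty$. If $y_j$ are uniformly bounded solutions on $[-\tau_j,0]$ with controls $\sigma_j$, then $y_j(0)\to Z(\sigma)$.*

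*In particular, $Z:\Sigma[a,1]\to H$ and $z:[a,1]\to H$ are continuous for the norm of $H$.*

*Proof* (i) Fix $p_0\in\Omega$ and let $M_0=\max_s\|F_sp_0\|$. For any control in $\Sigma[0,1]$, a solution satisfies
$$\frac d{dt}\|y-p_0\|^2\le-2\mu(\sigma(t))\|y-p_0\|^2+2M_0\|y-p_0\|.\tag{3.4}$$
For $\sigma\in\Sigma[a,1]$, solutions starting at $p_0$ therefore stay within distance $M_0/\mu_a$ of $p_0$. By (3.1), two solutions with this control satisfy
$$\|y(t)-\tilde y(t)\|\le e^{-\mu_a(t-t')}\|y(t')-\tilde y(t')\|\qquad(t\ge t').\tag{3.5}$$
Hence the solutions with $y(-k)=p_0$ converge locally uniformly as $k\to\infty$. By (3.5), their limit $y_\sigma$ agrees on each $[t',\infty)$ with the solution starting from $y_\sigma(t')$, so it is a solution. Letting $t'\to-\infty$ in (3.5) gives uniqueness among bounded solutions on any left half-line. The remaining assertions follow from this uniqueness.

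(ii) Put $y=y_\sigma$, $w_j=y_j-y$ and
$$\pi_j(t)=\exp\Bigl(-2\int_t^0\mu(\sigma_j(t'))\,dt'\Bigr).\tag{3.6}$$
By (3.1) and monotonicity of $N_\Omega$,
$$\frac d{dt}\|w_j\|^2\le-2\mu(\sigma_j)\|w_j\|^2-2(\sigma_j-\sigma)\langle Wy,w_j\rangle.$$
For fixed $\tau>0$ and large $j$, it follows that
$$\|w_j(0)\|^2\le M\pi_j(-\tau)-2\int_{-\tau}^0(\sigma_j-\sigma)\,\pi_j\langle Wy,w_j\rangle\,dt,$$
with $M$ independent of $\tau$. The functions $\pi_j\langle Wy,w_j\rangle$ are uniformly bounded and uniformly Lipschitzian on $[-\tau,0]$. So the integral tends to zero by Lemma 2.5. Since $\mu$ is affine,
$$\lim_{j\to\infty}\pi_j(-\tau)\le e^{-2\mu_a\tau}.\tag{3.7}$$
Let $j\to\infty$ and then $\tau\to\infty$. □

We first treat the implicit scheme.

**Theorem 3.1** *Assume* (H1)-(H3) *and $rl<\bar\gamma$. For all large $n$,* (1.2) *has a unique solution $x_n$, and*
$$\|x_n-z(s_n)\|\to0.$$
*In particular, $\{x_n\}$ converges if and only if $z(\liminf s_n)=z(\limsup s_n)$.*

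*Proof* We have $\|I-\alpha A\|\le1-\alpha\bar\gamma+\alpha^2\|A\|^2/2$. By Lemmas 2.1 and 2.2, $S_n$ is therefore a contraction for large $n$. At its fixed point, (3.2) becomes
$$2\mu(s_n)\|x_n-p\|^2+\frac{\nu}{\varepsilon_n}R_n(x_n)\le-2\langle F_{s_n}p,x_n-p\rangle+M\varepsilon_n(1+\|x_n\|+\|p\|)^2.\tag{3.8}$$
Since $\mu$ has a positive minimum on $[0,1]$, the sequence $\{x_n\}$ is bounded and $R_n(x_n)\to0$. By Lemma 3.1(ii), its weak cluster points lie in $\Omega$.

If $s_{n_j}\to s$, take $p=z(s)$. By (1.5), the right side of (3.8) has nonpositive upper limit along $\{n_j\}$, so $x_{n_j}\to z(s)$. Continuity of $z$ proves the first assertion. The second follows because each $J(p)$ is an interval. □

For the explicit scheme, assume $\sum\varepsilon_n=\infty$ and introduce the times
$$t_1=0,\qquad t_{n+1}=t_n+\varepsilon_n.$$
Set $s(t)=s_n$ on $[t_n,t_{n+1})$ and $s(t)=s_1$ for $t<0$. Let $\Lambda$ be the set of all limits in $\Sigma[0,1]$ of translates $s(\tau_j+\cdot)$ with $\tau_j\to\infty$. This set is nonempty, compact and translation invariant. Since $\varepsilon_n\to0$ and translation is continuous in $L^1$, each element of $\Lambda$ can be obtained with $\tau_j=t_{n_j}$.

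For every $h>0$,
$$\limsup_{n\to\infty}\frac1h\sum_{k=n}^{m(n,h)}\lambda_k=\limsup_{t\to\infty}\frac1h\int_t^{t+h}s=\max_{\sigma\in\Lambda}\frac1h\int_0^h\sigma,$$
and similarly for lower limits. Translation invariance and Lebesgue's differentiation theorem now show that
$$[s_-,s_+]\text{ is the smallest interval }[a,b]\text{ with }\Lambda\subset\Sigma[a,b].\tag{3.9}$$

**Theorem 3.2** *Assume* (H1)-(H3), *$\sum(\alpha_n+\lambda_n)=\infty$ and $\mu(s_-)>0$. Let $\{x_n\}$ be generated by* (1.3) *from any $x_1\in H$. Then $\{x_n\}$ is relatively compact in norm, and its cluster set is $Z(\Lambda)$. Moreover,*
$$\|x_n-\bar y(t_n)\|\to0$$
*for every solution $\bar y$ of* (3.3) *on $[0,\infty)$ with the control $s(\cdot)$.*

*Proof* Write $\mu_*=\min\{\mu(s_-),c\}$ and fix $p_0\in\Omega$.

*Step 1. The sequence $\{x_n\}$ and the solution $\bar y$ are bounded.*

Let $k(t)=2\mu(s(t))-\mu_*/2$. Since $\mu$ is affine, (3.9) gives $\liminf_{t\to\infty}\int_t^{t+1}k\ge3\mu_*/2$. Hence
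$$\int_t^{t'}k\ge\mu_*(t'-t)-M\qquad(0\le t\le t').\tag{3.10}$$
By (3.2) and Young's inequality, there is $n_0$ such that
$$\|x_{n+1}-p_0\|^2\le e^{-k(t_n)\varepsilon_n}\|x_n-p_0\|^2+M\varepsilon_n\qquad(n\ge n_0).$$
Iterating and using (3.10), we get
$$\|x_n-p_0\|^2\le M+M\sum_{i=n_0}^{n-1}\varepsilon_ie^{-\mu_*(t_n-t_{i+1})},$$
which is bounded. Likewise, (3.4) gives $\frac d{dt}\|\bar y-p_0\|^2\le-k(t)\|\bar y-p_0\|^2+M$, so $\bar y$ is bounded by (3.10).

The main task is to prove the following claim:
$$\text{if }n_j\to\infty\text{ and }\sigma_j:=s(t_{n_j}+\cdot)\to\sigma\text{ in }\Sigma[0,1],\text{ then }x_{n_j}\to Z(\sigma).\tag{3.11}$$
It suffices to show that every subsequence has a further subsequence with this limit. We may therefore pass to subsequences.

Define $x(t)=x_n$ and $R(t)=R_n(x_n)$ on $[t_n,t_{n+1})$, extend these functions constantly to $t<0$, and put $x^j(t)=x(t_{n_j}+t)$.

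*Step 2. After passing to a subsequence, for almost every $t<0$ all weak cluster points of $\{x^j(t)\}_j$ lie in $\Omega$.*

By Step 1 and (3.2), each $p\in\Omega$ has a constant $M_p$ such that
$$\|x_{n+1}-p\|^2-\|x_n-p\|^2\le-\nu R_n(x_n)+M_p\varepsilon_n.\tag{3.12}$$
Fix $\tau>0$ and sum over those $n$ for which $[t_n,t_{n+1})$ meets $[t_{n_j}-\tau,t_{n_j}]$. The resulting sums $\sum R_n(x_n)$ are bounded independently of $j$. Since $\varepsilon_n\to0$,
$$\int_{-\tau}^0R(t_{n_j}+t)\,dt\le\sum\varepsilon_nR_n(x_n)\to0.$$
A diagonal subsequence satisfies $R(t_{n_j}+t)\to0$ for almost every $t<0$. Lemma 3.1(ii) applies at each such $t$.

*Step 3. For every $\tau>0$ and every continuous $b:[-\tau,0]\to H$, the functions $\langle b,x^j\rangle$ form a relatively compact set in $L^1(-\tau,0)$.*

Let $H_0$ be the set of vectors $h$ for which $\{\langle h,x^j\rangle\}_j$ is relatively compact in $L^1(-\tau,0)$. This is a linear subspace. It is closed, because the $x^j$ are uniformly bounded and total boundedness is preserved under uniform approximation.

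By (3.12), the positive variation of $\|x^j-p\|^2$ on $[-\tau,0]$ is bounded independently of $j$. These functions are uniformly bounded, so their total variations are bounded as well. For $p,q\in\Omega$,
$$2\langle p-q,x^j\rangle=\|x^j-q\|^2-\|x^j-p\|^2+\|p\|^2-\|q\|^2.$$
Lemma 2.5(iii) gives $\Omega-\Omega\subset H_0$.

If $h\perp\Omega-\Omega$, then Step 2 gives $\langle h,x^j(t)\rangle\to\langle h,p_0\rangle$ a.e. By dominated convergence, $h\in H_0$. Thus $H_0$ contains both $\overline{\operatorname{span}}(\Omega-\Omega)$ and its orthogonal complement, so $H_0=H$. Approximating $b$ uniformly by step functions completes this step.

*Step 4. Proof of (3.11).*

By (3.9), $\sigma\in\Sigma[s_-,1]$. Let $y=y_\sigma$ and $v=-\dot y-F_\sigma y\in N_\Omega(y)$. The functions $y$, $\dot y$ and $v$ are essentially bounded and do not depend on $j$.

Fix $\tau>0$, and let $m_j$ be the first index with $t_{m_j}\ge t_{n_j}-\tau$. For $m_j\le n\le n_j$, write
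$$\theta_n=t_n-t_{n_j},\qquad p_n=y(\theta_n),\qquad E_n=\|x_n-p_n\|^2.$$
For $m_j\le n<n_j$, we have the identity
$$\|x_n-p_{n+1}\|^2=E_n-2\int_{\theta_n}^{\theta_{n+1}}\langle\dot y,x^j-y\rangle\,dt.$$
Apply (3.2) with $x=x_n$ and $p=p_{n+1}$. Since $y$ is Lipschitzian, we obtain
$$E_{n+1}\le e^{-2\mu(s_n)\varepsilon_n}E_n-2\int_{\theta_n}^{\theta_{n+1}}\langle\dot y+F_{\sigma_j}y,\ x^j-y\rangle\,dt+M\varepsilon_n^2.\tag{3.13}$$
Here $\dot y+F_{\sigma_j}y=-v+(\sigma_j-\sigma)Wy$.

Let $\pi_j$ be given by (3.6). These functions are positive, uniformly bounded and uniformly Lipschitzian on $[-\tau,0]$, and
$$\pi_j(\theta_{n+1})e^{-2\mu(s_n)\varepsilon_n}=\pi_j(\theta_n).$$
Multiply (3.13) by $\pi_j(\theta_{n+1})$ and sum. Since $\theta_{m_j}\to-\tau$ and $\sum_{n=m_j}^{n_j-1}\varepsilon_n^2\to0$, we get
$$\begin{aligned}\|x_{n_j}-Z(\sigma)\|^2\le{}&M\pi_j(-\tau)+2\int_{-\tau}^0\pi_j\langle v,x^j-y\rangle\,dt\\&-2\int_{-\tau}^0(\sigma_j-\sigma)\,\pi_j\langle Wy,x^j-y\rangle\,dt+o(1),\end{aligned}$$
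where $M$ is independent of $\tau$.

By Step 2 and the definition of the normal cone, the positive part of $\langle v(t),x^j(t)-y(t)\rangle$ tends to zero a.e. Dominated convergence shows that the first integral has nonpositive upper limit.

By Step 3 and the Arzelà-Ascoli theorem applied to $\{\pi_j\}$, the functions $\pi_j\langle Wy,x^j-y\rangle$ are relatively compact in $L^1(-\tau,0)$. The second integral therefore tends to zero by Lemma 2.5(ii).

With (3.7), this gives $\limsup_j\|x_{n_j}-Z(\sigma)\|^2\le Me^{-2\mu_*\tau}$. Letting $\tau\to\infty$ proves (3.11).

*Step 5. Conclusion.*

Every sequence of indices tending to infinity has a subsequence along which the translates $s(t_{n_j}+\cdot)$ converge to some $\sigma\in\Lambda$, and every $\sigma\in\Lambda$ arises in this way. By (3.11), $\{x_n\}$ is relatively compact with cluster set $Z(\Lambda)$. Along the same subsequences, Lemma 3.2(ii) gives $\bar y(t_{n_j})\to Z(\sigma)$. Hence $\|x_n-\bar y(t_n)\|\to0$. □

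**Theorem 3.3** *Under the hypotheses of Theorem 3.2, the following are equivalent:*

(i) *$\{x_n\}$ converges weakly;*

(ii) *$\{x_n\}$ converges strongly;*

(iii) *$z(s_-)=z(s_+)$.*

*In this case, both $\{x_n\}$ and $\{u_n\}$ converge to $z(s_-)$.*

*Proof* Relative compactness gives the equivalence of (i) and (ii).

By Theorem 3.2, $x_n\to p$ if and only if $Z(\Lambda)=\{p\}$. Since $\Lambda$ is translation invariant, this means that $y_\sigma\equiv p$ for every $\sigma\in\Lambda$. A constant $p\in\Omega$ solves (3.3) exactly when $\sigma(t)\in J(p)$ a.e. As $J(p)$ is a closed interval, (3.9) shows that $x_n\to p$ if and only if $s_-,s_+\in J(p)$, that is, $z(s_-)=z(s_+)=p$. Finally, $\|u_n-p\|\le\|x_n-p\|$. □

**Corollary 3.4** *Fix the constants $L,\gamma,\bar\gamma,l,r$ and sequences satisfying* (H3) *and $\sum(\alpha_n+\lambda_n)=\infty$. Consider all choices of $H,C,\phi,f,A,V,x_1$ satisfying* (H1) *and* (H2) *with these constants.*

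(i) *Scheme* (1.3) *converges for all these choices if and only if $s_-=s_+$ and*
$$rl<\bar\gamma+\frac{4\gamma}{2+\gamma L}\,\kappa,\qquad\text{where }\kappa=\frac{s_-}{1-s_-}\in[0,\infty].$$

(ii) *Let $rl<\bar\gamma$. Scheme* (1.3) *converges to $z(0)$ for all these choices if and only if*
$$\lim_{n\to\infty}\sum_{k=n}^{m(n,1)}\lambda_k=0.$$

*Proof* The inequality in (i) says that $\mu(s_-)>0$, and the condition in (ii) says that $s_+=0$. Sufficiency follows from Theorem 3.3.

For necessity, take $H=C=\mathbb R$, $\phi=0$, $f=0$, $Ax=\bar\gamma x$ and $rVx=1+\zeta x$, where $0\le\zeta\le rl$.

If $\zeta=0$, then $V$ admits arbitrarily small Lipschitz constants, so Theorem 3.3 applies. The function
$$z(s)=\frac{1-s}{(1-s)\bar\gamma+cs}$$
is injective. Convergence thus forces $s_-=s_+$, and convergence to $z(0)$ forces $s_+=0$.

It remains to exclude the case $s_-=s_+=\bar s$ with $\mu(\bar s)\le0$. Then $\bar s<1$, and we can choose $\zeta\in(0,rl]$ with $(1-\bar s)(\bar\gamma-\zeta)+c\bar s=0$. The scheme reads
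$$x_{k+1}-x_k=\alpha_k-\bigl(\alpha_k(\bar\gamma-\zeta)+c\lambda_k\bigr)x_k+O(\varepsilon_k^2|x_k|).$$
Suppose that $\{x_k\}$ converges. Summing over $n\le k\le m(n,1)$ and letting $n\to\infty$ gives $0=1-\bar s$, a contradiction. □

**Remark** Part (ii) contains Theorem 3.2 of [6], without the three bounded variation conditions.

The implicit and explicit schemes can behave differently. Let $rl<\bar\gamma$, and take $\alpha_n=1/(n+1)$ and $\lambda_n=(1+(-1)^n)\alpha_n$ for large $n$. The implicit iterates accumulate at $z(0)$ and $z(2/3)$. Since $s_-=s_+=1/2$, the explicit iterates converge to $z(1/2)$.

We now describe where the explicit iterates can accumulate. Let $\Psi_s^t:\Omega\to\Omega$, $t\ge0$, be the solution semigroup of (3.3) for the constant control $s$. If $\mu(a)>0$, put
$$K[a,b]=Z(\Sigma[a,b]).$$

**Theorem 3.5** *Let $0\le a<b\le1$.*

(i) *Assume* (H1), (H2) *and $\mu(a)>0$. Then $K[a,b]$ is compact, and it is the smallest nonempty closed subset of $\Omega$ mapped into itself by all $\Psi_a^t$ and $\Psi_b^t$. It contains the cluster set of* (1.3) *whenever* (H3) *holds, $\sum\varepsilon_n=\infty$ and $[s_-,s_+]\subset[a,b]$.*

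(ii) *There are positive nonincreasing null sequences $\{\alpha_n\}$ and $\{\lambda_n\}$, depending only on $a$ and $b$, with $\sum\alpha_n=\infty$ and $a<s_n<b$, that have the following property. For all data satisfying* (H1), (H2), *$\mu(a)>0$ and $\inf\beta_n>0$, and for every starting point, the cluster set of* (1.3) *is exactly $K[a,b]$. Here finitely many initial terms are omitted, if necessary, so that* (H3) *holds.*

*Proof* (i) Compactness follows from Lemmas 2.5(i) and 3.2. The last assertion follows from Theorem 3.2 and (3.9).

Given $\sigma\in\Sigma[a,b]$, let $\tilde\sigma$ equal $\sigma$ on $(-\infty,0)$ and $a$ on $[0,\infty)$. Then $\Psi_a^tZ(\sigma)=Z(\tilde\sigma(t+\cdot))\in K[a,b]$. The same argument applies to $\Psi_b^t$.

Let $K'$ be any nonempty closed invariant set. By (3.5), it contains $z(a)$. If $\sigma$ is one of the step functions in Lemma 2.5(i), then $Z(\sigma)$ is obtained from $z(a)$ by finitely many applications of the two semigroups. Hence $Z(\sigma)\in K'$. Density and continuity give $K[a,b]\subset K'$.

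(ii) By Lemma 2.5(i), after moving the values slightly inward, we can choose a dense sequence $\{\sigma_i\}$ in $\Sigma[a,b]$ of step functions with finitely many jumps and values in $(a,b)$. Place translated copies of the restrictions
$$\sigma_i|_{[-k,k)}\qquad(k=1,2,\dots;\ 1\le i\le k)$$
one after another on $[0,\infty)$. This defines a step function $s(\cdot)$ with successive bounded steps $I_1,I_2,\dots$ and values $\vartheta_1,\vartheta_2,\dots\in(a,b)$.

Divide $I_i$ into equal parts of length $\delta_i$, chosen so that
$$\delta_1<1,\qquad \delta_{i+1}\le\min\{\vartheta_i,1-\vartheta_i\}\,\delta_i.$$
Number all the parts consecutively. If the $n$th part lies in $I_i$, set
$$\alpha_n=(1-\vartheta_i)\delta_i,\qquad\lambda_n=\vartheta_i\delta_i.$$
Both sequences are positive, nonincreasing and null, and their associated control is $s(\cdot)$. Also $\sum\alpha_n=\int_0^\infty(1-s)=\infty$, since $\sigma_1|_{[-1,1)}$ recurs infinitely often.

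Each $\sigma_i$ belongs to $\Lambda$, so $\Lambda=\Sigma[a,b]$ and $s_-=a$. Omitting finitely many terms does not change $\Lambda$. Theorem 3.2 completes the proof. □

Take $a=0$, $b=\eta/(1+\eta)$ and constant $\beta_n$ in (ii). The resulting sequences satisfy all the conditions imposed on them in [6, Theorem 3.2], except that $\lambda_n=o(\alpha_n)$ is replaced by $\lambda_n\le\eta\alpha_n$.

## 4 Application

We compute the sets $K[a,b]$ for two kinds of split feasibility problems. The split feasibility problem of Censor and Elfving [22] asks for a point
$$x\in C\quad\text{with}\quad Bx\in D,\tag{4.1}$$
where $B:H\to H_2$ is a nonzero bounded linear operator between Hilbert spaces and $D\subset H_2$ is closed and convex. We assume that (4.1) has a solution.

Take $\phi=0$ and $f(x)=\frac12\|Bx-\operatorname{Proj}_DBx\|^2$. Then $\nabla f=B^*(I-\operatorname{Proj}_D)B$ is $1/\|B\|^2$-ism [23], and $\Omega$ is the solution set of (4.1). Let $rV\equiv q$ be constant, so that we may take $rl<\bar\gamma$. Scheme (1.3) becomes
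$$x_{n+1}=\alpha_nq+(I-\alpha_nA)T_{\lambda_n}\operatorname{Proj}_Cx_n.\tag{4.2}$$

**Theorem 4.1** *Let $C$ and $D$ be closed affine subspaces. Write $\Omega=p_0+X$, where $X$ is a closed subspace and $p_0\perp X$, and set*
$$G=\operatorname{Proj}_XA|_X,\qquad g=\operatorname{Proj}_X(q-Ap_0),\qquad Y=\overline{\operatorname{span}}\{g,Gg,G^2g,\dots\}.$$
*For $0\le a<b\le1$, the set $K[a,b]$ is convex, and its closed affine hull is $p_0+Y$. Furthermore,*
$$K[0,1]=\overline{\operatorname{conv}}\bigl\{p_0+(I-e^{-tG})G^{-1}g:t\ge0\bigr\}.\tag{4.3}$$
*If $\dim Y=\infty$, then for every $\eta>0$ there are nonincreasing null sequences with $\sum\alpha_n=\infty$ and $0<\lambda_n\le\eta\alpha_n$ for which the cluster set of* (4.2) *is homeomorphic to the Hilbert cube.*

*Proof* For $y=p_0+w$, system (3.3) is
$$\dot w=-\bigl((1-\sigma)G+c\sigma I\bigr)w+(1-\sigma)g.$$
The coefficient operators commute, so its bounded solution satisfies
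$$w(0)=\int_{-\infty}^0\exp\Bigl(-c\int_t^0\sigma\Bigr)\exp\Bigl(-G\int_t^0(1-\sigma)\Bigr)(1-\sigma(t))\,g\,dt.$$

First let $b<1$, and write $k_s=cs/(1-s)$. The bi-Lipschitz substitution $\xi=\int_t^0(1-\sigma)$ gives
$$Z(\sigma)=p_0+\int_0^\infty\omega(\xi)\,e^{-\xi G}g\,d\xi,\tag{4.4}$$
where $\omega$ is locally absolutely continuous and
$$\omega>0,\qquad\omega(0)=1,\qquad k_a\omega\le-\omega'\le k_b\omega\quad\text{a.e.}\tag{4.5}$$
Conversely, every such $\omega$ comes from a control in $\Sigma[a,b]$: with $k=-\omega'/\omega$, take $-t=\int_0^\xi(1+k/c)$ and $\sigma(t)=k(\xi)/(c+k(\xi))$.

Conditions (4.5) define a convex set of functions, so $K[a,b]$ is convex. By continuity of $Z$, the set $K[a,1]$ is the closure of the increasing union $\bigcup_{b<1}K[a,b]$. It is therefore convex too.

Formula (4.4) shows that $K[a,b]\subset p_0+Y$. Suppose that $h\in Y$ is orthogonal to $K[a,b]-K[a,b]$. Constant controls give the points $p_0+(G+k_sI)^{-1}g$. Hence the real analytic function
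$$k\mapsto\langle h,(G+kI)^{-1}g\rangle\qquad(k>0)$$
is constant on an interval. It tends to zero at infinity, so it vanishes identically. Its expansion in powers of $1/k$ gives $\langle h,G^ig\rangle=0$ for all $i\ge0$, and thus $h=0$. This identifies the closed affine hull.

The curve in (4.3) is $t\mapsto\Psi_0^tp_0$, and $p_0=z(1)$. Its closed convex hull therefore lies in $K[0,1]$. For the reverse inclusion, note that $\omega$ in (4.4) is nonincreasing with values in $(0,1]$. Let $\ell(\theta)\in[0,\infty]$ be the length of $\{\omega>\theta\}$. Fubini's theorem gives
$$\int_0^\infty\omega(\xi)e^{-\xi G}g\,d\xi=\int_0^1\bigl(I-e^{-\ell(\theta)G}\bigr)G^{-1}g\,d\theta,$$
where $e^{-\infty G}=0$. So each $K[0,b]$ with $b<1$ lies in the right side of (4.3). Taking the closure proves (4.3).

The last assertion follows from Lemma 2.6 and Theorem 3.5(ii) with $[a,b]=[0,\eta/(1+\eta)]$. □

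For example, let $C=H=L^2(0,2)$, let $B$ be restriction to $(1,2)$, and take $D=\{0\}$, $(Ax)(\xi)=(1+\xi)x(\xi)$ and $q=1$. Then $Y=X=L^2(0,1)$ is infinite-dimensional.

If $A=I$, the space $Y$ has dimension at most one. With inequality constraints, however, a Hilbert cube appears even in this case.

**Theorem 4.2** *Let $C=H=H_2=L^2(0,1)$, $A=B=I$, $q=1$ and $D=\{x:x(\xi)\ge\xi\text{ a.e.}\}$. Then $K[0,1]$ equals*
$$\mathcal K=\{x:\ x\text{ is convex and nondecreasing on }[0,1],\ \ \xi\le x(\xi)\le1\}.$$
*Consequently, for the sequences of Theorem 3.5(ii) with $[a,b]=[0,1]$, the cluster set of* (4.2) *is $\mathcal K$, and it is homeomorphic to the Hilbert cube.*

*Proof* Here $\Omega=D$, $z(0)=1$, and $z(1)$ is the function $\xi\mapsto\xi$. The cone $N_\Omega(x)$ consists of the nonpositive functions that vanish where $x(\xi)>\xi$. Substitution in (3.3) shows that
$$\Psi_0^tx=1-e^{-t}(1-x),\qquad(\Psi_1^tx)(\xi)=\max\{e^{-ct}x(\xi),\xi\}.$$
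Both semigroups preserve the closed set $\mathcal K$, so $K[0,1]\subset\mathcal K$ by Theorem 3.5(i).

Piecewise affine functions are dense in $\mathcal K$. We show by induction on the number $k$ of pieces that each such $x\in\mathcal K$ lies in $K[0,1]$.

Let $m\in[0,1]$ be the last slope of $x$. If $m=0$, then $x=z(0)$. Otherwise $x=\Psi_0^t\tilde x$, where $e^{-t}=m$ and $\tilde x=1-(1-x)/m$. The function $\tilde x$ is convex and nondecreasing, has $k$ pieces, and its last piece is $\xi$. If $k=1$, then $\tilde x=z(1)$ and we are done.

If $k>1$, write $\tilde x=\max\{\hat x,\xi\}$, where $\hat x$ is the maximum of the first $k-1$ affine pieces of $\tilde x$. The last of these has the form $m'\xi+(1-m')\xi_0$ with $0\le m'<1$ and $0<\xi_0<1$. Hence $\theta=\hat x(1)\in(0,1)$. The last piece of $\hat x/\theta$ is positive at $0$ and equals $1$ at $1$, so it dominates $\xi$. Thus $\hat x/\theta\in\mathcal K$, and it has $k-1$ pieces.

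By induction, $\hat x/\theta\in K[0,1]$. Since $\tilde x=\Psi_1^{t'}(\hat x/\theta)$ with $e^{-ct'}=\theta$, invariance gives $x\in K[0,1]$.

Finally, $\mathcal K=K[0,1]$ is compact, convex and infinite-dimensional, so Lemma 2.6 applies. □

For the same data and parameters, Theorem 3.1 shows that the implicit scheme accumulates only at functions of the form $\max\{\theta,\xi\}$ with $0\le\theta\le1$.

## 5 Conclusion

Without the hypothesis $\lambda_n=o(\alpha_n)$, the two schemes of [6] behave differently. Under the assumptions of Theorems 3.1 and 3.2, the implicit scheme follows the current ratio along a curve of solutions of variational inequalities. The explicit scheme follows a projected dynamical system driven by the history of that ratio. It converges exactly when $z(s_-)=z(s_+)$, and otherwise its cluster set, though compact, may be infinite-dimensional. These results require $U\cap\mathrm{EP}(\phi)\ne\emptyset$ and give no rate of convergence.
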